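# One Random Edge: A Short Proof of the Unifews Sparsification Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding small messages makes Graph Neural Networks (GNNs) cheaper to run, but it perturbs the graph Laplacian. The main theorem of Liao, Yu, Zeng and Luo quantifies this trade-off for their method Unifews: edge sparsity $\eta$ is reached at threshold $C(1-\eta)^{-t}$, with spectral error $O(\eta(1-\eta)^{-t})$. Its proof relies on special functions, an analysis of two limiting regimes, and a lemma that tests only one vector. In this work, we prove the bound from one identity and one inequality for a uniformly random edge. The argument covers all test vectors, needs no Gaussian assumption, and gives expected error $O(\eta)$. A further short estimate recovers the constant implicit in the original analysis. We state the threshold formula as an upper bound that is asymptotically exact, and the original constant as holding with high probability. Examples show that neither qualification can be removed.

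## 1. Introduction

A GNN layer sends one message along every edge, so its cost grows with the size of the graph. Unifews (Liao et al., 2025) reduces this cost by skipping each message whose magnitude is at most a threshold $\delta$. Its central guarantee, Theorem 4.2 of that paper, concerns power-law graphs with Gaussian embeddings. It says that a required sparsity $\eta$ determines the threshold and the additive spectral error as

$$\delta=C(1-\eta)^{-t},\qquad \epsilon=O\big(\eta(1-\eta)^{-t}\big).$$

Here $C$ depends on the scale of the embedding, and $t\in(0,1)$ on the power law.

The original derivation is the only one we know. It expresses the sparsity through the error function and the incomplete Gamma function, approximates the result for small and for large $\delta$, and inverts the second approximation. A separate lemma then converts the threshold into an error bound. That lemma is verified only at the current embedding, whereas spectral similarity concerns every vector.

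We avoid both the computation and the lemma. The power law passes its exponent to the threshold by scaling, so the Gaussian integral never has to be evaluated. The error is at most the total removed weight, and removed edges are on average no heavier than typical edges.

In summary, (1) we give a two-paragraph proof of the bound, with a better dependence on $\eta$ and for general embeddings; (2) we recover the original constant for all test vectors; (3) we show by examples why the statement needs the precise form used here.

## 2. Preliminaries and Related Works

### 2.1 Message Pruning

**Graph Notation.** Let $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ have $n$ nodes and $m\ge1$ edges, counted as ordered pairs. Its nonnegative weight matrix $\boldsymbol A$ is supported on $\mathcal E$. Its Laplacian $\boldsymbol L$ is a diagonal matrix minus $\boldsymbol A$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

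**Pruning Rule.** Given an embedding $\boldsymbol p\in\mathbb R^n$ and a threshold $\delta>0$, Unifews removes $(u,v)\in\mathcal E$ when $\boldsymbol A[u,v]\,|\boldsymbol p[v]|\le\delta$. Write $q$ for the number of removed edges and $\hat{\boldsymbol A}$ for the remaining matrix. As in Liao et al. (2025, Appendix B.2), the sparsified Laplacian is defined by

$$\hat{\boldsymbol L}-\boldsymbol L=\boldsymbol A-\hat{\boldsymbol A}=:\boldsymbol\Upsilon .$$

### 2.2 Guarantees for Sparsification

**Edge Sampling.** Spielman & Srivastava (2011) sample and reweight edges to preserve Laplacian quadratic forms multiplicatively. Krishnagopal (2026) studies the effect of such sparsifiers on GNN representations, and Sun et al. (2026) sample edges to preserve one propagation step on given features. Unifews neither samples nor reweights, so it calls for a different analysis.

**Entry Thresholding.** Drineas & Zouzias (2011) and Yan et al. (2018) analyze the deletion of small weights. Their deletion rules do not involve an embedding, while Unifews can remove a heavy edge whose endpoint carries a small value. Appendix A gives a closer comparison and credits the tools we use.

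## 3. Spectral Similarity under Power-law Weights

This section fixes the error measure and the probabilistic model.

**Definition 3.1 ($\epsilon$-Spectral Similarity; Liao et al., 2025).** The matrix $\hat{\boldsymbol L}$ is $\epsilon$-similar to $\boldsymbol L$ if $|\boldsymbol x^\top(\hat{\boldsymbol L}-\boldsymbol L)\boldsymbol x|\le\epsilon\|\boldsymbol x\|^2$ for all $\boldsymbol x\in\mathbb R^n$.

**Definition 3.2 (Power-law Model).** Fix $a>0$ and $0<t<1$. Every edge weight has the law

$$\mathbb P(\boldsymbol A[u,v]>s)=\min\{1,(a/s)^{1/t}\},\qquad s>0,\tag{1}$$

whose mean is $\mu=a/(1-t)$. The embedding $\boldsymbol p$ is fixed or random, and independent of $\boldsymbol A$. Its coordinates are almost surely nonzero and have finite moments of order $1/t$. We call it *Gaussian* if every $\boldsymbol p[v]$ has law $N(0,\sigma^2)$. The *sparsity* of a threshold is $\eta=\mathbb Eq/m$.

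The Gaussian case is the model of Liao et al. (2025, Appendix B.3), with $a=x_{\min}$ and $t=1/(\alpha-1)$ for power-law exponent $\alpha$. Their calculation also uses the independence of weights and embedding, and also identifies sparsity with the probability of removal. We assume no independence among edges or among coordinates. In particular, $\boldsymbol A$ may be symmetric.

Draw $(u,v)$ uniformly from $\mathcal E$, independently of everything else, and set

$$W=\boldsymbol A[u,v],\qquad Z=|\boldsymbol p[v]|.$$

Given the edge and the embedding, $W$ has law (1), so $W$ and $Z$ are independent. The sparsity is $\eta=\mathbb P(WZ\le\delta)$. Since $WZ$ is positive and has no atoms, every $\eta\in(0,1)$ is attained by some threshold.

## 4. The Unifews Bound and Theory

The analysis rests on two observations:

- **Threshold from scaling:** multiplying a power-law variable by an independent factor of finite $1/t$-th moment changes its tail constant but preserves its exponent.
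- **Error from monotonicity:** for each value of $Z$, pruning removes the smallest values of $W$.

### 4.1 Unifews as Spectral Sparsification

Define

$$C=a\,\big(\mathbb EZ^{1/t}\big)^t .$$

For a fixed embedding, $C$ is a degree-weighted $\ell^{1/t}$ norm of $\boldsymbol p$. For a Gaussian embedding, $C=a\sigma\kappa_t$, where $\sigma^2=\mathbb E\|\boldsymbol p\|^2/n$ and $\kappa_t=(\mathbb E|N(0,1)|^{1/t})^t$.

**Theorem 4.1 (Bound for Unifews).** *In the power-law model, let $\delta$ be a threshold of sparsity $\eta\in(0,1)$.*

*(a) We have $\delta\le C(1-\eta)^{-t}$, and the ratio of the two sides tends to $1$ as $\eta\to1$. For a fixed embedding, $\delta=C(1-\eta)^{-t}$ exactly once $\delta\ge a\|\boldsymbol p\|_\infty$.*

*(b) The matrix $\hat{\boldsymbol L}$ is always $\epsilon$-similar to $\boldsymbol L$, where $\epsilon$ is the total removed weight, and*

$$\mathbb E\epsilon\le m\mu\,\eta\le m\mu\,\eta(1-\eta)^{-t}.$$

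The proof is in Appendix B.1. By Markov's inequality, $\epsilon\le(m\mu/\gamma)\,\eta(1-\eta)^{-t}$ with probability at least $1-\gamma$, at every sparsity.

The claimed rate also holds outcome by outcome, with the realized fraction $q/m$ as its first factor. Each removed weight is at most $\delta/\min_v|\boldsymbol p[v]|$, so part (a) gives

$$\epsilon\le\frac{mC}{\min_v|\boldsymbol p[v]|}\cdot\frac qm\,(1-\eta)^{-t}.$$

### 4.2 Recovering the Original Constant

The original theorem leaves the constant in $O(\cdot)$ unspecified. Its derivation substitutes $q=m\eta$ and the threshold formula into $q\delta/\|\boldsymbol p\|$, and thus aims at

$$\epsilon^\ast=\frac{mC}{\|\boldsymbol p\|}\,\eta(1-\eta)^{-t}.$$

The same random edge yields this value as well.

**Proposition 4.2 (Bound with the Original Constant).** *Let the embedding be Gaussian, let $\eta\in(0,1)$, and prune at any threshold $\delta\le C(1-\eta)^{-t}$. For every $K>0$, the matrix $\hat{\boldsymbol L}$ is $K\epsilon^\ast$-similar to $\boldsymbol L$ except with probability at most*

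$$\frac{c_t}{K}\sqrt{\frac nm}\;\frac{(1-\eta)^{t/2}}{\eta},\qquad c_t=\big((1-t)\kappa_t\big)^{-1/2}.$$

The proof is in Appendix B.2. The proposition covers both the threshold of sparsity exactly $\eta$ and the threshold $C(1-\eta)^{-t}$ itself, which has sparsity at least $\eta$ by Theorem 4.1(a).

Suppose $m\ge n$, as holds when every node has a self-loop. With $K=1$, the failure probability tends to $0$ as $\eta\to1$, uniformly over graphs. This is the large-threshold regime in which the original bound is derived. For $\eta\ge\eta_0>0$, the choice $K=c_t/(\gamma\eta_0)$ gives failure probability at most $\gamma$ on every such graph.

## 5. Evaluation on Examples

The original theorem is printed without qualifications. The following examples explain the ones we have added. They take independent Gaussian coordinates and one independent weight per undirected edge.

**The Threshold Formula Is Asymptotic.** Every positive threshold has positive sparsity. For any constant $C>0$, the threshold $C(1-\eta)^{-t}$ exceeds $C$, so its sparsity stays bounded away from $0$ as $\eta\to0$. The formula therefore cannot be exact for all $\eta$. The original proof also obtains it only as an approximation for large $\delta$.

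**The Original Constant Needs a Failure Probability.** Join two nodes by an edge of weight $1$, and take $\delta=2$ and $\boldsymbol p=(1,M)$ with $M\ge4$. Only the entry $(2,1)$ is removed. The vector $(1,1)/\sqrt2$ forces $\epsilon\ge1/2$, whereas $q\delta/\|\boldsymbol p\|<2/M$. Hence Lemma 4.1 of Liao et al., which asserts $(q\delta/\|\boldsymbol p\|)$-similarity, is false as stated. For $a<1$, a small neighborhood of this configuration has positive probability. Taking $M$ large shows that no fixed multiple of $\epsilon^\ast$ is an almost sure bound.

**The Original Constant Fails at Vanishing Sparsity.** Take a perfect matching and $\eta=n^{-3/4}$. Some entry is removed with probability at least $1-(1-\eta)^{n/2}\to1$, which forces $\epsilon\ge a/2$. However, $\epsilon^\ast$ has order $n^{-1/4}$ in probability.

**The Constant Must Depend on the Graph.** On a star, let $\boldsymbol x$ equal $1/\sqrt2$ at the center and $1/\sqrt m$ at each of the $m/2$ leaves. Then $\|\boldsymbol x\|=1$ and $\boldsymbol x^\top\boldsymbol\Upsilon\boldsymbol x\ge aq/\sqrt{2m}$. The expected error is thus at least $a\eta\sqrt{m/2}$.

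## 6. Conclusion

We have derived the Unifews bound from the weight and the embedding value at one random edge. Scaling gives the threshold and monotonicity gives the error. A bound on the Gaussian density then recovers the original constant.

**Limitation.** Like the original calculation, ours takes the power law for the *weights* as its starting point, and we do not deduce it from a degree distribution. For a normalized adjacency matrix, whose entries are at most $1$, this law is an idealization. Appendix B.3 shows that our upper bounds still apply to such matrices. The multi-layer propositions of Liao et al. are not treated here.

## References

- Breiman, L. On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications*, 10(2):323–331, 1965.
- Drineas, P. and Zouzias, A. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. *Information Processing Letters*, 111(8):385–389, 2011. arXiv:1006.0407.
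- Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 2nd edition, 1952.
- Krishnagopal, S. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
- Liao, N., Yu, Z., Zeng, R., and Luo, S. Unifews: You need fewer operations for efficient graph neural networks. In *ICML*, PMLR 267:37587–37609, 2025. arXiv:2403.13268.
- Spielman, D. A. and Srivastava, N. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6):1913–1926, 2011.
- Sun, J. Z., Wang, Z., and Xu, K. Feature-aware edge sampling for approximate one-step Laplacian propagation. arXiv:2611.16169, 2026.
- Yan, X., Jeub, L. G. S., Flammini, A., Radicchi, F., and Fortunato, S. Weight thresholding on complex networks. *Physical Review E*, 98:042304, 2018. arXiv:1806.07479.

## A. Detailed Related Works and Comparison

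**The Original Proof.** The model, the target bound, and the step of conditioning the removal probability on the embedding are due to Liao et al. (2025). Identity (2) below replaces their evaluation of that probability and both of their limiting cases. Our error bound takes a different route. Theirs sums the removed *messages*, which controls only $\boldsymbol\Upsilon\boldsymbol p$ and requires the threshold formula. Ours sums the removed *weights*, which controls every vector and does not use that formula.

**Classical Tools.** The limit in Theorem 4.1(a) is the elementary Pareto case of the lemma of Breiman (1965). Inequality (3) is a case of Chebyshev's inequality for oppositely ordered functions (Hardy et al., 1952). Both are proved directly below. Yan et al. (2018, Appendix B) relate an average-case spectral similarity to the total retained weight. Bounding deleted entries in Frobenius norm is standard and appears in Drineas & Zouzias (2011, Lemma 1). Our contribution is to show that these elementary tools suffice for the Unifews bound.

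## B. Detailed Proof and Theoretical Analysis

### B.1 Proof of Theorem 4.1

*(a)* Conditioning on $Z$ and using (1) gives $1-\eta=\mathbb E\min\{1,(aZ/\delta)^{1/t}\}$, that is,

$$\delta^{1/t}(1-\eta)=\mathbb E\big[\min\{\delta,aZ\}^{1/t}\big].\tag{2}$$

The right side is at most $\mathbb E(aZ)^{1/t}=C^{1/t}$, with equality if $aZ\le\delta$ always. By monotone convergence it tends to $C^{1/t}$ as $\delta\to\infty$. Finally, $\eta\to1$ forces $\delta\to\infty$, because $WZ$ is unbounded.

*(b)* Since $|\boldsymbol x[u]\boldsymbol x[v]|\le\|\boldsymbol x\|^2$, we have $|\boldsymbol x^\top\boldsymbol\Upsilon\boldsymbol x|\le\epsilon\|\boldsymbol x\|^2$ for $\epsilon=\sum_{u,v}\boldsymbol\Upsilon[u,v]$. The variable $(W-\mu)\mathbf 1_{W\le s}$ is at most $0$ if $s\le\mu$, and at most $W-\mu$ if $s\ge\mu$. In either case its mean is nonpositive, so

$$\mathbb E[W\mathbf 1_{W\le s}]\le\mu\,\mathbb P(W\le s).\tag{3}$$

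Applying (3) conditionally on $Z$, with $s=\delta/Z$, gives

$$\mathbb E\epsilon=m\,\mathbb E[W\mathbf 1_{WZ\le\delta}]\le m\mu\,\mathbb P(WZ\le\delta)=m\mu\eta.\qquad\square$$

### B.2 Proof of Proposition 4.2

Put $\delta^\ast=C(1-\eta)^{-t}$. The $N(0,\sigma^2)$ density is below $1/(2\sigma)$, so $\mathbb P(Z\le s)\le s/\sigma$. Conditioning on $W$ gives

$$\mathbb E\|\boldsymbol\Upsilon\|_F^2=m\,\mathbb E[W^2\mathbf 1_{Z\le\delta/W}]\le m\mu\delta^\ast/\sigma .$$

Since $\mathbb E\|\boldsymbol p\|^2=n\sigma^2$, the Markov and Cauchy–Schwarz inequalities yield

$$\mathbb P\big(\|\boldsymbol\Upsilon\|_F>K\epsilon^\ast\big)\le\frac{\mathbb E\big[\|\boldsymbol\Upsilon\|_F\|\boldsymbol p\|\big]}{Km\eta\delta^\ast}\le\frac1{K\eta}\sqrt{\frac{n\mu\sigma}{m\delta^\ast}} .$$

This is the stated probability, because $\mu\sigma/C=c_t^2$. The claim follows from $|\boldsymbol x^\top\boldsymbol\Upsilon\boldsymbol x|\le\|\boldsymbol\Upsilon\|_F\|\boldsymbol x\|^2$. $\square$

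### B.3 Fixed Weight Matrices

Let $\boldsymbol A$ be a fixed matrix with positive edge weights, such as a normalized adjacency matrix, and let $\boldsymbol p$ be Gaussian. Suppose that, for every $s>0$, at most a fraction $(a/s)^{1/t}$ of the edges have weight above $s$.

The law of $Z$ does not depend on the chosen edge, so $W$ and $Z$ are still independent. Integrating the tail bound gives $\mathbb EW\le\mu$. Identity (2) now holds with "$\le$", and the error estimates hold with $\mathbb EW$ in place of $\mu$. Hence the inequality $\delta\le C(1-\eta)^{-t}$, Theorem 4.1(b), and Proposition 4.2 all remain valid.
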